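# Sharp Sample Size Limits for Deep Generative Copulas with Strong Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

The Deep Discrete Encoder (DDE) copula explains multivariate dependence through layers of binary latent variables. Its consistency theory keeps the noise variances away from zero. We show that this restriction hides an exponential barrier. Throughout, the architecture is fixed, the deeper layers range over a compact identifiable set, and the identifying signals are bounded below.

For continuous margins, we give an explicit distance between an item's loading vectors whose inverse square is, up to constants, the sample size needed to tell them apart. The lower bound holds even when the margins and all binary latent variables are revealed, and one rank-based estimator attains it. The cost of estimating standardized loadings has exponential order $e^{\Delta^2/8}$, where $\Delta$ is a gap among their signed sums. For an ordinal item, the exact exponent is at least eight times larger, assuming generic category probabilities, three pure children per latent variable, and other items of bounded strength.

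With at least two first-layer latent variables and a spare item, uniform consistency is possible exactly when the standardized loadings are at most $(1+o(1))\sqrt{8\log n}$ for continuous margins, and $(1+o(1))\sqrt{\log n}$ in the ordinal setting. For continuous margins and a uniform prior on the spare item's canonical loadings, the Bayes risk has order $1/\log n$.

## 1 Introduction

Identifiable deep generative models promise parameters that can be read as scientific findings. That promise depends on how much data it takes to separate one parameter value from another. Difficulty is usually expected when signals are weak. An item that measures its latent parents almost without noise would seem to be the easiest case.

In this work, we show that the opposite can hold in the DDE copula of Feldman and Gu (2026). They prove identifiability, and they establish rank-likelihood posterior consistency for continuous margins on a compact set of nondegenerate parameters. Their result for ties needs a further contrast condition. They regard compactness as a truncation made for theoretical purposes. We determine how far it can be relaxed toward small noise while some procedure remains uniformly consistent.

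We first bound the information that the copula carries about the first-layer loadings. Separating two latent classes changes the copula only through the few observations on which the classes overlap. An item's loadings are therefore learned from overlapping pairs of classes, and the differences of those pairs must span the latent space.

Next, we attain this bound from ranks, without a logarithmic loss. The obstacle is that the classes are latent: an overlap can have probability near $1/n$, while the class-specific distribution functions are known only to order $n^{-1/2}$. We use a functional in which errors away from the overlap cancel. Finally, we treat ties, which can raise the required sample size to its eighth power or beyond.

The qualitative mechanism is familiar from separation in binary regression (Albert and Anderson, 1984), and Bilgrau et al. (2016) discuss identifiability difficulties in Gaussian mixture copulas. With one observed binary parent, our problem becomes binormal ROC estimation, studied at fixed separation by Hsieh and Turnbull (1996) and Gu and Ghosal (2009).

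More broadly, large-sample theory for rank likelihoods (Bickel and Ritov, 1997; Hoff, Niu and Wellner, 2014; Hoff and Basu, 2026) concerns fixed parameters. Balanov, Bendory and Edidin (2026) study latent variable models in the opposite regime of weak signals. In probit regression with Gaussian covariates, small noise has only a polynomial cost (Kuchelmeister and van de Geer, 2024). We know of no earlier matching bounds for a latent class copula that are uniform over arbitrarily strong signals.

Section 2 reviews the model, Section 3 states the results, and Section 4 constructs the estimator. Section 5 discusses limitations. The Supplementary Material contains the proofs.

## 2 The DDE Copula

A DDE (Lee and Gu, 2025) generates binary layers from the top down by logistic regressions. Let $\vartheta=(\pi,B^{(2)},\dots,B^{(D)})$ collect their parameters. Let $A\in\{0,1\}^K$ be the shallowest layer, with law $\eta$ and covariance matrix $\Sigma$. We call its values *classes*.

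For items $j=1,\dots,J$, the DDE copula sets
$$Z_j=\beta_{j0}+\beta_j\cdot A+\sqrt{\gamma_j}\,\varepsilon_j,\qquad Y_j=F_j^{-1}\{F_{Z_j}(Z_j)\},$$
with independent standard normal errors and arbitrary margins $F_j$. The canonical parameter $\Theta=(\vartheta,B^{(1)},\gamma)$ is normalized by $EZ_j=0$ and $\operatorname{Var}Z_j=1$.

We work with the *standardized loadings* $b_j=\beta_j/\sqrt{\gamma_j}$ and with $W_j=b_j\cdot A+\varepsilon_j$, which is an increasing function of $Z_j$. Then
$$(\beta_j,\sqrt{\gamma_j})=\frac{(b_j,1)}{\sqrt{1+b_j^\top\Sigma b_j}},\qquad \beta_{j0}=-\beta_j\cdot EA. \tag{1}$$
The canonical loadings are thus bounded, and small noise corresponds to large $b_j$. Write $\mathcal V=\{-1,0,1\}^K$ for the set of differences between classes, and $e_k$ for the coordinate vectors.

**Assumption 1 (Signals bounded below).** The depth and widths are known. The deep parameter $\vartheta$ lies in a compact set $\mathcal K$ on which $\eta$ is positive and determines $\vartheta$ up to relabeling. For a fixed $\kappa>0$:

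1. Each $A_k$ has two pure children, meaning items with $b_r=b_{rk}e_k$, for which $|b_{rk}|\ge\kappa$.
2. Each nonzero $v\in\mathcal V$ satisfies $|b_r\cdot v|\ge\kappa$ for some item $r$ outside these $2K$ children.

Let $\mathcal T$ be the set of these parameters. Assumption 1 is a quantitative form of the identifiability conditions of Feldman and Gu. It places no upper bound on the standardized loadings, and the pure children need not be known.

A *relabeling* permutes latent coordinates or exchanges their values 0 and 1. We take $\mathcal K$ to be closed under relabeling and measure errors after the best relabeling. Constants $c,C>0$ depend only on $J,K,\kappa,\mathcal K$ unless stated otherwise.

## 3 The Strong-Signal Barrier and Its Consequences

### 3.1 A Lower Bound for Arbitrary Margins

Define
$$w(x)=(4+x^2)^{1/2}e^{-x^2/8},\qquad \psi(x)=\int_0^x\sqrt{w(y)}\,dy,$$
$$\rho(b,b')=\max_{v\in\mathcal V}|\psi(b\cdot v)-\psi(b'\cdot v)|.$$
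The function $w$ decreases in $|x|$. Hence $\psi$ is odd, increasing, Lipschitz, and concave on $[0,\infty)$. It is also bounded, with
$$\psi(\infty)-\psi(x)\le Ce^{-x^2/16},\qquad x\ge0. \tag{2}$$

**Theorem 1 (Information bound).** Let two DDE copula models have the same deep parameter and the same margins. The total variation distance between their samples of size $n$ is at most
$$C\sqrt n\,\max_j\rho(b_j,b_j'),$$
where $C$ depends only on $J$ and $K$. This remains true if every binary latent variable is observed.

### 3.2 Continuous Margins

**Theorem 2 (Ranks attain the bound).** Suppose Assumption 1 holds and all margins are continuous. There is an estimator depending only on the ranks such that, for all $n\ge3$ and $t>0$,
$$\sup_{\Theta\in\mathcal T}P_\Theta\Big\{\|\hat\eta-\eta\|+\max_j\rho(\hat b_j,b_j)>t/\sqrt n\Big\}\le C/t^2.$$

Two members of $\mathcal T$ that differ in one item can therefore be distinguished with order $\rho(b_j,b_j')^{-2}$ observations, and no fewer. To express this in ordinary units, define the *spanning gap*
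$$\Delta(b)=\min\big\{d\ge0:\ \{v\in\mathcal V:|b\cdot v|\le d\}\text{ spans }\mathbb R^K\big\}.$$

**Corollary 1 (Exact order of the sample size).** In the setting of Theorem 2, let $\Delta=\Delta(b_j)$, let $0<\epsilon\le1/(1+\Delta)$, and put
$$n^*=\frac{e^{\Delta^2/8}}{(1+\Delta)\epsilon^2}.$$

(i) There is $b'$ with $\|b'-b_j\|_1=\epsilon$ such that, for $n\le cn^*$, replacing $b_j$ by $b'$ changes the sample law by at most $0.1$ in total variation. If $j$ is a pure child, $b'$ can be taken to be a multiple of $b_j$.

(ii) If $n\ge Cn^*$, then $\|\hat b_j-b_j\|_1\le\epsilon$ with probability at least $0.9$.

**Interpretation.** Always $\Delta(b)\le\|b\|_\infty$, with equality for pure children. The items that secure identifiability are thus among the hardest to calibrate. Several parents can help one another. For $a>0$, the row $a(2,3,4)$ has spanning gap $a$, witnessed by $(-1,1,0)$, $(0,-1,1)$ and $(1,1,-1)$. The row $a(2,4,4)$ has gap $2a$, so its exponent is four times larger.

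For a numerical example, take a pure child with positive loading on a latent variable of prevalence $1/2$, and let $U=F_{Z_j}(Z_j)$. The parent differs from $1\{U>1/2\}$ with probability $\Phi(-\sqrt{1/\gamma_j-1})$. Lowering $\gamma_j$ therefore changes the sample law by at most $2n$ times this number. The bound is below $0.03$ for $\gamma_j=0.05$ and $n=1500$, the size of the survey analyzed by Feldman and Gu. For $\gamma_j=0.01$, it is still below $0.03$ at $n=10^{21}$.

### 3.3 Discrete or Mixed Margins

**Assumption 2 (Generic ordinal margins).** Each margin is either continuous or ordinal with finitely many, and at least two, categories. The types and numbers of categories are known. Each category has probability at least $\kappa$. Each cumulative category probability $u\in(0,1)$ satisfies $|u-\eta(S)|\ge\kappa$ for every set $S$ of classes. Each $A_k$ has a third pure child with $|b_{rk}|\ge\kappa$.

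For fixed $\eta$, almost every ordinal margin meets these conditions for some $\kappa$.

Let $\tau_\ell$ be the thresholds of an ordinal item $j$ on the scale of $W_j$. Let $\alpha_\ell$ be a class whose mean is nearest to $\tau_\ell$. Then
$$|\tau_\ell-b_j\cdot\alpha_\ell|\le R:=\Phi^{-1}(1-\kappa). \tag{3}$$
Otherwise $P(W_j\le\tau_\ell)$ would differ by less than $\kappa$ from the total probability of the classes below $\tau_\ell$.

Define $\Delta_F(b_j)$ as we defined $\Delta(b_j)$, using only the vectors $v=\alpha-\alpha_\ell$ over all $\alpha$ and $\ell$. These include $e_k$ or $-e_k$ for each $k$, so
$$\Delta(b_j)\le\Delta_F(b_j)\le\|b_j\|_\infty.$$

**Theorem 3 (Exact exponent with ties).** Suppose Assumptions 1 and 2 hold and item $j$ is ordinal. Let $\Delta_F=\Delta_F(b_j)$ and $0<\epsilon\le1$.

(i) Suppose the other items have standardized loadings bounded by $M$. There is $b'$ with $\|b'-b_j\|_1=\epsilon$ whose substitution changes the sample law by at most $0.1$ in total variation whenever
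$$n\le\epsilon^{-2}\exp\{\Delta_F^2-C_M(1+\Delta_F)\}.$$

(ii) One estimator, depending only on the ranks and ties, satisfies $\|\hat b_j-b_j\|_1\le\epsilon$ with probability at least $0.9$ whenever
$$n\ge\epsilon^{-2}\exp\{\Delta_F^2+C(1+\Delta_F)\}.$$

**Interpretation.** For a pure child, the exponent rises from $\Delta^2/8$ to $\Delta^2$. A factor of four arises because an observation must cross the whole gap to reach a threshold, whereas continuous ranks register a meeting at the midpoint. A further factor of two arises because the crossing observations are tied with a positive fraction of the sample, and the other items cannot single them out.

### 3.4 How Far Compactness Can Be Relaxed

For $M_n\to\infty$, let $\mathcal T_n=\{\Theta\in\mathcal T:\max_{j,k}|b_{jk}|\le M_n\}$.

**Theorem 4 (Sharp thresholds for uniform consistency).** Let $K\ge2$ and $J\ge3K+1$.

(i) With continuous margins, $\Theta$ can be estimated consistently, uniformly over $\mathcal T_n$, if and only if
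$$\limsup_n M_n^2/\log n\le8.$$

(ii) Suppose all margins are ordinal. Consider the pairs $(\Theta,F)$ with $\Theta\in\mathcal T_n$ that satisfy Assumption 2, and assume such pairs exist. Uniformly consistent estimation over these pairs is possible if and only if
$$\limsup_n M_n^2/\log n\le1.$$

The loss here concerns the bounded canonical parameters. Beyond the thresholds, even the ratio of two loadings on one item cannot be estimated uniformly. The barrier also persists on average.

**Corollary 2 (Logarithmic Bayes risk).** Let $K\ge2$ and let the margins be continuous. Fix everything except item $j$, and suppose Assumption 1 holds without that item. Give $\beta_j$ a prior density bounded away from zero and infinity on its full range $\{\beta:\beta^\top\Sigma\beta<1\}$. Then
$$\inf_{\hat\beta_j}E\|\hat\beta_j-\beta_j\|^2\asymp1/\log n,$$
with constants that also depend on the density bounds.

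## 4 Rank-Based Estimation

Split the sample into three nearly equal parts. Fix a continuous item $j$. Write $\mu_\alpha=b_j\cdot\alpha$ and $G_\alpha=\Phi(\cdot-\mu_\alpha)$. All minimizations below are carried out to within $1/n$ over countable dense sets.

**Class weights.** Let $\eta_0$ be the smallest class probability over $\mathcal K$, and put $L=\lceil8/\eta_0\rceil$. Cut each continuous item at its empirical quantiles of orders $\ell/L$ in the first part. Keep the categories of ordinal items. Call the resulting vector $X$.

On the second part, fit a latent class model to $X$ by minimum distance, over the compact set $\mathcal C$ defined in Section A.2. This gives $\hat\eta$ and the matrix $\hat N$ of class-conditional probabilities of $X_{-j}$. With $\hat N^+$ the pseudoinverse, put $\hat a_\alpha(x)=(\hat N^+)_{\alpha x}/\hat\eta_\alpha$. On the third part, form
$$\hat G_\alpha(x)=\operatorname{average}_i\ \hat a_\alpha(X_{i,-j})1\{W_{ij}\le x\}.$$
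Weights of this kind are used by Bonhomme, Jochmans and Robin (2016). The remaining steps depend on the unobserved $W_{ij}$ only through their order.

**Ordering the classes.** Choose $\tilde\mu\in\mathbb R^{2^K}$ to minimize
$$\max_{\alpha,\alpha'}\Big|\Phi\{(\tilde\mu_{\alpha'}-\tilde\mu_\alpha)/\sqrt2\}-\int\hat G_\alpha\,d\hat G_{\alpha'}\Big|,$$
and sort the classes by $\tilde\mu$.

**Measuring the gaps.** For consecutive classes $\alpha,\alpha'$, keep the gap $\tilde\mu_{\alpha'}-\tilde\mu_\alpha$ if it is at most 2. Otherwise compute
$$\hat V(\lambda)=\sup_x\{\lambda\hat G_\alpha(x)-\hat G_{\alpha'}(x)\},\qquad \hat\Lambda=\hat V(\tfrac12)+\hat V(\tfrac32)-2\hat V(1).$$
The statistic $\hat V$ is a two-sample version of the excess mass of Müller and Sawitzki (1991). Its second difference removes the error accumulated before the overlap begins.

Let $\Lambda(d)$ be the population value at gap $d$. Clip $\hat\Lambda$ to $[\Lambda(1)/n,\Lambda(1)]$, and estimate the gap by solving $\Lambda(\hat d)=\hat\Lambda$ with $\hat d\ge1$.

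**Fitting the loadings.** Let $\hat\mu$ have the estimated consecutive gaps. Choose $\hat b_j$ to minimize
$$\max_{\alpha,\alpha'}|\psi\{b\cdot(\alpha-\alpha')\}-\psi(\hat\mu_\alpha-\hat\mu_{\alpha'})|.$$

## 5 Discussion

Strong signals affect the parts of a DDE copula very differently. Under our assumptions, the law of the binary layer remains estimable at rate $n^{-1/2}$, and the deep parameters remain uniformly estimable. The magnitudes of the first-layer loadings can require exponentially many observations. Comparisons among the largest loadings, which are often used to name latent variables, therefore need particular care.

Our results do not contradict consistency at a fixed parameter. The lower bounds apply to every procedure, including the posterior under the extended rank likelihood of Hoff (2007). We have not shown that this posterior attains the upper bounds. Our constants depend on the dimensions, and Theorem 3 does not cover infinitely many categories or cut probabilities that coincide with sums of class probabilities.

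# Supplementary Material

## A Proofs of Theoretical Results

Write $H(P,P')=\|\sqrt p-\sqrt{p'}\|_2$. We use two standard facts. The total variation distance between $n$-samples is at most $\sqrt nH$. Along a smooth path with Fisher information $I$, the distance $H$ between the endpoints is at most $\frac12\int\sqrt I$.

### A.1 Proof of Theorem 1

We compute the information along a path of class means, and then change one gap at a time.

Fix $\eta$. For any $\mu\in\mathbb R^{2^K}$, let $W=\mu_A+\varepsilon$ have density $g$ and distribution function $\Gamma$. Let $P_\mu$ be the law of $(A,\Gamma(W))$, which is unchanged by a common shift of the means. Put $\phi_\alpha=\phi(\cdot-\mu_\alpha)$ and $p_\alpha=\eta_\alpha\phi_\alpha/g$.

**Lemma S.1 (Information along a path).** If $\mu$ moves with velocity $m$, each quantile $x$ of $W$ moves with velocity $\bar m(x)=\sum_\alpha p_\alpha(x)m_\alpha$. The Fisher information of $P_\mu$ satisfies
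$$I\le C\sum_{\alpha,\alpha'}(m_\alpha-m_{\alpha'})^2w(\mu_\alpha-\mu_{\alpha'}).$$

*Proof.* Differentiating $\Gamma(x)=u$ gives the first claim.

The density of $P_\mu$ at $(\alpha,u)$ is $p_\alpha(x)$, where $x=\Gamma^{-1}(u)$. Along the path, $\log\phi_\alpha(x)$ has derivative $(x-\mu_\alpha)(m_\alpha-\bar m)$. The derivative of $\log g(x)$ is the $p$-weighted average of these quantities, namely
$$-\operatorname{Cov}(\mu_A,m_A\mid W=x)=-\bar m'(x).$$
Given $A=\alpha$, the score is therefore $\varepsilon f(\varepsilon)-f'(\varepsilon)$, where $f=m_\alpha-\bar m(\mu_\alpha+\cdot)$. Both $f$ and $f'$ are bounded. Gaussian integration by parts gives $E(\varepsilon f-f')^2=Ef^2+Ef'^2$, so
$$I=E\{\operatorname{Var}(m_A\mid W)+\operatorname{Cov}(\mu_A,m_A\mid W)^2\}.$$

Write the variance and covariance as sums over pairs of classes. Cauchy–Schwarz gives
$$I\le\sum_{\alpha,\alpha'}(m_\alpha-m_{\alpha'})^2\{1+(\mu_\alpha-\mu_{\alpha'})^2\}\int gp_\alpha p_{\alpha'}.$$
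For $d=|\mu_\alpha-\mu_{\alpha'}|$, the integral is at most $\int\min(\phi_\alpha,\phi_{\alpha'})=2\Phi(-d/2)$. Mills' inequality gives $(1+d^2)\Phi(-d/2)\le Cw(d)$. ∎

*Proof of Theorem 1.* Given $A$, an item is independent of the other items and of the upper layers. By the triangle inequality, it suffices to prove $H(P_\mu,P_{\mu'})\le C\rho$ for one item, where $\mu_\alpha=b\cdot\alpha$, $\mu'_\alpha=b'\cdot\alpha$ and $\rho=\rho(b,b')$. Since $H$ is bounded, we may assume $\rho\le\psi(1)$.

Sort the classes by $\mu$. Let $d_i\ge0$ and $d_i'$ be the consecutive differences of $\mu$ and $\mu'$ in this order. If $d_i'<0$, then $\psi(|d_i'|)\le\rho$, so $|d_i'|\le C\rho$. Replace every $d_i'$ by $d_i''=\max(d_i',0)$. This moves $\mu'$ by $O(\rho)$. Because $w$ is bounded, Lemma S.1 shows that the cost in $H$ is $O(\rho)$.

Now move $d_i$ to $d_i''$, one gap at a time. When the moving gap equals $d\ge0$, only pairs on opposite sides of it have different velocities. Their means are at least $d$ apart, so $I\le Cw(d)$. The move costs at most $C|\psi(d_i)-\psi(d_i'')|\le C\rho$. Summing over the gaps proves the theorem. ∎

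### A.2 Proofs of Theorem 2 and Corollary 1

Three lemmas treat the class weights, the functional $\Lambda$, and its estimation error. The first also covers the setting of Theorem 3.

Call the $L-1$ cuts of a continuous item *admissible* if every class mean lies within distance 1 of a cut. For ordinal items, admissible cuts are those allowed by Assumption 2. Let $\mathcal C$ be the closure of the set of latent class parameters $(\eta,q)$ obtained from $\Theta\in\mathcal T$ and admissible cuts, where $q$ lists the class-conditional laws of the $X_r$. If ordinal items are present, we also impose Assumption 2. The set $\mathcal C$ is compact.

We use the following form of Kruskal's (1977) theorem. Suppose a latent class model has positive class probabilities and its items split into three groups. Suppose two groups have conditional probability matrices of full column rank, and the third has distinct columns. Then the model is unique, up to permuting classes, among models with that number of classes.

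**Lemma S.2 (Stable recovery of the classes).** After relabeling, the distance between two points of $\mathcal C$ is at most $C$ times the distance between their laws of $X$.

*Proof.* If two means differ by at least $\kappa$ and one is within a bounded distance of a cut, their discretized laws differ by at least $c$. Hence every point of $\mathcal C$ has two groups of pure children whose matrices are Kronecker products of rank-two matrices. The remaining items separate all classes. With ordinal items, this follows from (3) and the third pure children. By Kruskal's theorem, two points with the same law differ by a permutation of classes.

We show that this permutation is a relabeling. Suppose an item, at some point of $\mathcal C$, has exactly two conditional laws, each on half the classes. Take an approximating sequence of parameters. After passing to a subsequence and relabeling, one cut minus the mean of class $0$ tends to a finite $z$, and each loading has a limit $b_k^*\in[-\infty,\infty]$.

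At that cut, class $0$ has limiting distribution function $\Phi(z)$, and class $e_k$ has $\Phi(z-b_k^*)$. The nonzero $b_k^*$ must share a sign, since otherwise there would be three laws. A class therefore shares the law of class $0$ exactly when it vanishes on $\{k:b_k^*\ne0\}$. Half the classes do so, and hence this set has one element. The item thus splits the classes along a coordinate. Applying this to the pure children shows that the permutation preserves coordinate splits, so it is a relabeling.

For local stability we use the eigenvector argument of Leurgans, Ross and Abel (1993). Near a given point of $\mathcal C$, dichotomize its pure children so that the square matrices $N_1,N_2$ of the two groups are invertible. Choose a function $f$ of the remaining items with distinct class means $f_\alpha$. The law of $X$ determines linearly
$$P=N_1\operatorname{diag}(\eta_\alpha)N_2^\top,\qquad P_f=N_1\operatorname{diag}(\eta_\alpha f_\alpha)N_2^\top.$$
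The columns of $N_1$ are the eigenvectors of $P_fP^{-1}$, normalized to sum to one. The eigenvalues are simple, so $N_1$ is locally a smooth function of the law. The same holds for $N_2$. For each item $r$, inverting the matrix of a group not containing $r$ recovers $\eta_\alpha q_r(\cdot\mid\alpha)$. The parameter map therefore has a smooth local left inverse.

If the lemma failed, some sequence of pairs would have a ratio of law distance to parameter distance tending to zero. By compactness and uniqueness, a relabeled subsequence of the pairs would converge to a single point. This contradicts the local inverse. ∎

Put $\delta=t/\sqrt n$. Since the loss is bounded, we may assume that $t\ge1$ and that $\delta$ is below a small constant.

Outside an event of probability $C/n$, the first part contains every ordinal category, and every cell of a continuous item has probability at most $\eta_0/4$. The latter follows from the Dvoretzky–Kiefer–Wolfowitz inequality. The cuts are then admissible, because $[\mu_\alpha-1,\mu_\alpha+1]$ has probability above $\eta_0/2$. Chebyshev's inequality and Lemma S.2 give, with probability at least $1-C/t^2$,
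$$\|\hat\eta-\eta\|+\|\hat q-q\|\le C\delta. \tag{S.1}$$

Condition on the first two parts and on these events. The items other than $j$ contain a full group of pure children. Their matrix $N$ therefore has smallest singular value bounded below on $\mathcal C$. It follows that the weights are bounded and that
$$\eta_{\alpha'}E(\hat a_\alpha\mid A=\alpha')=1\{\alpha=\alpha'\}+O(\delta).$$
Regard distribution functions as measures, and put $G=\sum_\alpha G_\alpha$. Conditional independence gives, for every interval $S$,
$$|E\hat G_\alpha(S)-G_\alpha(S)|\le C\delta G(S). \tag{S.2}$$

For a VC class of functions, the expected squared supremum of the empirical process is at most a constant times the second moment of the envelope (van der Vaart and Wellner, 1996, Theorem 2.14.1). Thus, for every interval $S_0$,
$$E\sup_{S\subset S_0}|\hat G_\alpha(S)-E\hat G_\alpha(S)|^2\le CG(S_0)/n, \tag{S.3}$$
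where the supremum is over intervals.

**Lemma S.3 (The overlap functional).** On $[1,\infty)$, the function $\Lambda$ decreases strictly to zero, and
$$\Lambda(d)\asymp\Phi(-d/2),\qquad \big|\sqrt{\Lambda(d)}-\sqrt{\Lambda(d')}\big|\asymp|\psi(d)-\psi(d')|.$$

*Proof.* Center the two means at $\mp d/2$. Their likelihood ratio is $e^{dx}$, so
$$V(\lambda)=\int(\lambda-e^{dx})_+\,\phi(x+d/2)\,\mathrm dx.$$
The second difference of $(\lambda-z)_+$ is the tent $T(z)=(\frac12-|z-1|)_+$. Rescaling the variable of integration by $d$ gives
$$\Lambda(d)=\frac{\phi(d/2)}d\int T(e^y)e^{-y/2-y^2/(2d^2)}\,\mathrm dy.$$
The integrand is supported in $|y|\le\log2$. For $d\ge1$, this gives $\Lambda(d)\asymp\Phi(-d/2)$ and
$$d/4\le-(\log\Lambda)'(d)\le d/4+1/d.$$
Hence $-(\sqrt\Lambda)'\asymp\sqrt w$, and integration proves the last claim. ∎

**Lemma S.4 (Local estimation of the overlap).** Fix $C_1$. Suppose $d=\mu_{\alpha'}-\mu_\alpha\ge1$ and no class mean lies in $(\mu_\alpha+C_1\delta,\mu_{\alpha'}-C_1\delta)$. With probability at least $1-C/t^2$,
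$$|\hat\Lambda-\Lambda(d)|\le C\{\delta\sqrt{\Lambda(d)}+\delta^2\}.$$

*Proof.* Center the two means at $\mp d/2$, and put $\nu=\Phi(-d/2)$. Let $S_x$ be the half-open interval between $0$ and $x$. For $\lambda\in\{\frac12,1,\frac32\}$, define
$$Q_\lambda(x)=\lambda G_\alpha(x)-G_{\alpha'}(x)-\{\lambda G_\alpha(0)-G_{\alpha'}(0)\},$$
and define $\hat Q_\lambda$ in the same way. The subtracted term is affine in $\lambda$, so it cancels in the second difference. It suffices to compare $\sup\hat Q_\lambda$ with $\sup Q_\lambda$.

We first show that
$$Q_\lambda(x)\le C(\nu+\delta^2)-c_1G(S_x) \tag{S.4}$$
for some $c_1>0$. For $x>0$, we have $Q_\lambda(x)\le\frac32\nu-G_{\alpha'}(S_x)$. The mass that a unit-variance normal law gives to $S_x$ is bounded as follows.

- If its mean is at most $-d/2$, the mass is at most $\nu$.
- If its mean is at least $d/2$, the mass is at most $2G_{\alpha'}(S_x)$. Indeed, the ratio of the two masses is nondecreasing in $x$ by the monotone likelihood ratio, and its limit is at most 2.
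- Shifting the mean by $h$ changes a mass $m$ to at most $2m+h^2$, since the two laws have $H\le|h|/2$.

Every class mean is within $C_1\delta$ of one of the first two ranges. Hence $G(S_x)\le C\{G_{\alpha'}(S_x)+\nu+\delta^2\}$, which proves (S.4) for $x>0$. For $x<0$, use $Q_\lambda(x)\le\nu-\frac12G_\alpha(S_x)$ and reflect the argument.

Next put $s=\nu+C_0\delta^2$, with $C_0\ge1$ to be chosen. Apply (S.3) on the ranges $G(S_x)\le2^ks$, for $k\ge0$. By Chebyshev's inequality, outside probability $\sum_kC2^{-k/2}/t^2$, the centered errors for both classes are at most $\delta s^{-1/4}\{G(S_x)+s\}^{3/4}$ for all $x$. Adding the bias (S.2) gives
$$|\hat Q_\lambda(x)-Q_\lambda(x)|\le C\delta s^{-1/4}\{G(S_x)+s\}^{3/4}+C\delta G(S_x). \tag{S.5}$$

Since $\delta\le\sqrt{s/C_0}$, the right side is at most $\frac12c_1\{G(S_x)+s\}$ when $C_0$ is large and $\delta$ is small. By (S.4), both $Q_\lambda$ and $\hat Q_\lambda$ are then negative wherever $G(S_x)>Cs$. Both vanish at zero, so their suprema may be restricted to $G(S_x)\le Cs$. On that range, (S.5) is at most $C\delta\sqrt s$. Lemma S.3 completes the proof. ∎

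*Proof of Theorem 2.* By (S.2) and (S.3), all $\hat G_\alpha$ have uniform error $O(\delta)$ outside probability $C/t^2$. They have bounded total variation, so integration by parts gives
$$\int\hat G_\alpha\,d\hat G_{\alpha'}=\Phi\{(\mu_{\alpha'}-\mu_\alpha)/\sqrt2\}+O(\delta).$$
The fitted values from $\tilde\mu$ have the same accuracy. Consequently, if $\alpha$ precedes $\alpha'$ in the estimated order, then $\mu_{\alpha'}\ge\mu_\alpha-C_1\delta$. By a union bound, we may assume the conclusion of Lemma S.4 for every pair satisfying its hypotheses.

Let $d_i\ge-C_1\delta$ be the true consecutive differences in the estimated order. If the preliminary gap is at most 2, its error is $O(\delta)$. Otherwise $d_i\ge1$, and the pair satisfies the hypotheses of Lemma S.4. Clipping adds at most $1/n\le\delta^2$ to the error, so
$$\Big|\sqrt{\Lambda(\hat d_i)}-\sqrt{\Lambda(d_i)}\Big|\le C\delta.$$
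By Lemma S.3, both cases give $|\psi(\hat d_i)-\psi(d_i)|\le C\delta$.

Replace the negative $d_i$ by zero, at cost $O(\delta)$. Concavity gives
$$|\psi(x+z)-\psi(y+z)|\le|\psi(x)-\psi(y)|,\qquad x,y,z\ge0.$$
Changing one gap at a time, we obtain, for every pair of classes,
$$|\psi(\hat\mu_\alpha-\hat\mu_{\alpha'})-\psi(\mu_\alpha-\mu_{\alpha'})|\le C\delta.$$
The true $b_j$ competes in the final minimization, so $\rho(\hat b_j,b_j)\le C\delta$. A union bound over $j$ and a rescaling of $t$ finish the proof. ∎

*Proof of Corollary 1.* The vectors $v\in\mathcal V$ with $|b_j\cdot v|<\Delta$ do not span $\mathbb R^K$. Choose $h$ orthogonal to them with $\|h\|_1=\epsilon$. For a pure child, take $h$ in the direction of $b_j$. Then
$$\rho(b_j,b_j+h)\le\epsilon\sqrt{w((\Delta-\epsilon)_+)}\le C\epsilon\sqrt{w(\Delta)},$$
and Theorem 1 gives (i).

There are only finitely many bases in $\mathcal V$. So if $\|b'-b_j\|_1\ge\epsilon$, some $v$ with $|b_j\cdot v|\le\Delta$ has $|(b'-b_j)\cdot v|\ge c\epsilon$. Therefore
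$$\rho(b',b_j)\ge c\epsilon\sqrt{w(\Delta+c\epsilon)}\ge c'\epsilon\sqrt{w(\Delta)}.$$
Theorem 2 gives (ii). ∎

### A.3 Proof of Theorem 3

**Lemma S.5 (Perturbation of an ordinal item).** In the setting of Theorem 3(i), move $b_j$ along the segment to $b_j+h$, and let $d\ge0$. Suppose that, at each point of the segment and for each threshold $\tau_\ell$, there is a class $\alpha^*$ such that:

- $|\tau_\ell-\mu_{\alpha^*}|\le R+2$;
- every $\alpha$ with $h\cdot(\alpha-\alpha^*)\ne0$ has $|\mu_\alpha-\mu_{\alpha^*}|\ge d$.

Then the observed laws at the endpoints satisfy $H\le C_M\|h\|_1e^{-d^2/2+Cd}$.

*Proof.* Each threshold is a quantile of $W_j$. By Lemma S.1, the derivative of $\Phi(\tau_\ell-\mu_\alpha)$ along the segment is
$$\frac{\phi_\alpha(\tau_\ell)}{g(\tau_\ell)}\sum_{\alpha'}\eta_{\alpha'}\phi_{\alpha'}(\tau_\ell)\,h\cdot(\alpha'-\alpha).$$
The class $\alpha^*$ ensures that $g(\tau_\ell)\ge c$. In each nonzero term, at least one of $h\cdot\alpha$ and $h\cdot\alpha'$ differs from $h\cdot\alpha^*$. The mean of that class is at least $d-R-2$ from $\tau_\ell$. Thus each conditional category probability changes by at most
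$$\omega=C\|h\|_1e^{-d^2/2+Cd}.$$

Let $f_\alpha$ be the conditional density of $W_{-j}$. The joint density of $(Y_j,W_{-j})$ is $\sum_\alpha\eta_\alpha q_j(\ell\mid\alpha)f_\alpha$. For each category, one coefficient in this sum is at least $\kappa2^{-K}$. Bounding $H^2$ by the chi-squared divergence gives
$$H^2\le C\omega^2\max_{\alpha,\alpha'}\int\frac{f_\alpha^2}{f_{\alpha'}}=C\omega^2\max_{v\in\mathcal V}\exp\Big\{\sum_{r\ne j}(b_r\cdot v)^2\Big\}\le C_M\omega^2.$$
The observed vector is the same function of $(Y_j,W_{-j})$ under both models, so the bound passes to it. ∎

*Proof of Theorem 3.* For (i), choose $h$ with $\|h\|_1=\epsilon$, orthogonal to all $v=\alpha-\alpha_\ell$ with $|b_j\cdot v|<\Delta_F$. Along the segment, each mean, each difference of means, and each threshold moves by at most 1. Lemma S.5 therefore applies with $\alpha^*=\alpha_\ell$ and $d=(\Delta_F-1)_+$.

For (ii), (S.1) estimates every $\Phi(\tau_\ell-b_j\cdot\alpha)$ to within $C\delta$. Fit $(\hat\tau,\hat b_j)$ to these estimates in the maximum norm. Put $z_\ell=\tau_\ell-b_j\cdot\alpha_\ell$, so that $|z_\ell|\le R$. The fit at $\alpha_\ell$ gives $\hat\tau_\ell-\hat b_j\cdot\alpha_\ell=z_\ell+O(\delta)$. Hence
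$$|\Phi(z_\ell-\hat b_j\cdot v)-\Phi(z_\ell-b_j\cdot v)|\le C\delta,\qquad v=\alpha-\alpha_\ell. \tag{S.6}$$

If $\|\hat b_j-b_j\|_1>\epsilon$, some such $v$ has $|b_j\cdot v|\le\Delta_F$ and $|(\hat b_j-b_j)\cdot v|\ge c\epsilon$. The left side of (S.6) is then at least $c\epsilon\phi(\Delta_F+R+1)$. Taking $t$ to be a large constant, this is impossible at the stated sample size. ∎

### A.4 Proofs of Theorem 4 and Corollary 2

*Proof of Theorem 4.* Put $T_n=\sqrt{8\log n}$ in case (i) and $T_n=\sqrt{\log n}$ in case (ii).

Suppose first that $\limsup M_n/T_n\le1$. Fix a small $\epsilon>0$ and take $t=\log n$. With probability tending uniformly to one, Theorem 2 or (S.6) gives
$$|f(\hat b_{jk})-f(b_{jk})|\le C\log n/\sqrt n.$$
Here $f=\psi$ in case (i), and $f(x)=\Phi(z\pm x)$ with $|z|\le R$ in case (ii). In both cases $f$ is monotone, and
$$|f'(x)|\ge n^{-(1-\epsilon)^2/2-o(1)}\qquad\text{for }|x|\le(1-\epsilon)T_n.$$
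The truncations of $\hat b_{jk}$ and $b_{jk}$ to this interval therefore differ by $o(1)$.

For large $n$, truncation changes $b_j$ by at most $C\epsilon\|b_j\|$. In any norm, normalizing two vectors $x,y$ leaves them at distance at most $2\|x-y\|/\|x\|$. Substituting $\hat\eta$ and the truncated $\hat b_j$ into (1) thus estimates the canonical first layer with error $O(\epsilon)+o(1)$. Now let $\epsilon\to0$ slowly. Minimum distance from $\hat\eta$ estimates $\vartheta$ uniformly consistently, by compactness and identifiability on $\mathcal K$.

Conversely, suppose that $\limsup M_n/T_n>1$. Choose $\epsilon\in(0,1/4)$ such that
$$d_n:=(1-2\epsilon)M_n\ge(1+\epsilon)T_n$$
along a subsequence. Fix an allowed deep parameter and allowed margins. Give each $A_k$ three pure children with loading $\kappa$. For one further item, compare
$$b=M_n(\epsilon,1,0,\dots,0),\qquad b'=M_n(\epsilon,1-\epsilon,0,\dots,0),$$
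and set any remaining rows to zero.

Along the segment from $b$ to $b'$, a signed sum with $v_2=0$ is constant. A signed sum with $v_2\ne0$ keeps its sign and has magnitude at least $d_n$. In case (i), (2) gives $\rho(b,b')=o(n^{-1/2})$, and Theorem 1 applies. In case (ii), (3) and Lemma S.5 give $H=o(n^{-1/2})$. In both cases, the total variation distance between the sample laws tends to zero.

By (1), the two canonical rows have nonzero limits. Their ratios of smaller to larger loading are $\epsilon$ and $\epsilon/(1-\epsilon)$, so they remain separated under every relabeling. No estimator is consistent along both sequences. ∎

*Proof of Corollary 2.* We have $\gamma_j=1-\beta_j^\top\Sigma\beta_j$. Within any fixed nonempty open cone, the event $\{\gamma_j<x\}$ therefore has prior probability of order $x$.

For the upper bound, discard $\{\gamma_j<C/\log n\}$, at cost $O(1/\log n)$. For large $C$, the remaining parameters have $\|b_j\|_\infty\le\sqrt{\log n}$. Apply Theorem 2 with $t=\log n$, aligning the labels by the known pure children. Outside probability $C/\log^2n$, the error in $b_j$, and hence in $\beta_j$, is $O(n^{-1/4})$. The loss is bounded, so the risk is $O(1/\log n)$.

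For the lower bound, choose an open convex cone on which $|b\cdot v|\ge c\|b\|$ for every nonzero $v\in\mathcal V$. Choose two open subcones with separated directions. Intersect each with $\{\gamma_j<c'/\log n\}$, where $c'$ is small enough that $|b\cdot v|\ge4\sqrt{\log n}$ for all nonzero $v$.

Both sets have prior mass of order $1/\log n$, and their canonical loadings are a fixed distance apart. By (2), any two of their points have $\rho=O(1/n)$. Theorem 1 then shows that the two prior-averaged sample laws are at total variation distance $o(1)$. Every estimator therefore has average loss bounded below on at least one of the sets, and its Bayes risk is at least $c/\log n$. ∎
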